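# The Price of an Exact Newton Step: Nearly Tight Bounds for the Wasserstein Barycenter Normal Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point methods for the fixed-support Wasserstein barycenter problem spend most of their time on a structured linear system, the normal equations. Ge, Wang, Xiong and Ye solve it in $O(Nm^3)$ flops for $N$ measures on $m$ points. In this paper, we determine its cost in exact real arithmetic, with square roots and branching allowed. For $N$ measures of $k\ge2$ points and a barycenter on $m$ points ($m,Nk\ge16$), the cost is $N\,G(m,k)+G(m,Nk)$ up to a subpolynomial factor. Here $G$ is the asymptotic cost of a rectangular matrix product. For $k=m$, the lower bound is $\Omega(Nm^\omega)$, where $\omega$ is the matrix multiplication exponent. It needs no conjecture and holds on every set of weights of positive measure. Consequently, the faster bound that Ge et al. state for small measures is attainable exactly, up to a subpolynomial factor, if and only if $\omega=2$. Moreover, for two-point measures in high dimension, even solving the normal equations approximately on the central path is as hard as solving dense linear systems with polynomially bounded integer entries and condition number.

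## 1 Introduction

The Wasserstein barycenter [1] averages probability measures by transporting mass. It keeps the shape that the measures have in common, which makes it useful in clustering and image analysis [10]. When its support is given, the barycenter is the solution of a linear program. We write $N$ for the number of measures, $m_1\ge\dots\ge m_N$ for their support sizes, $M=\sum_t m_t$, and $m$ for the support size of the barycenter.

On the computational side, entropic methods [6, 10] have cheap iterations, while interior-point methods (IPMs) reach high accuracy in few iterations. Each IPM iteration solves normal equations $\bar A\operatorname{diag}(d)\bar A^\top z=f$ with $mM+m$ positive weights $d$. Ge et al. [13] give two direct solvers. Their single low-rank regularization method (SLRM) takes $O(m^2M+Nm^3)$ flops. For their double low-rank regularization method (DLRM), they state the bound

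$$O\Big(m\sum_t m_t^2+\sum_t m_t^3\Big).\tag{1}$$

Zhang et al. [20] solve the system in $O(Nm+M)$ flops when all weights are equal. We ask how much the structure can save for general weights.

The relevant hardness results are of two types. The first concerns the barycenter problem as a whole. Lin et al. [15] show that its constraint matrix is not totally unimodular in general. Altschuler and Boix-Adserà [2] prove NP-hardness for unrestricted support in growing dimension. Neither result bounds the cost of an iteration.

The second type concerns linear algebra. Kyng and Zhang [14] and Ding et al. [12] reduce general linear systems to structured ones, nearly preserving the number of nonzeros but not the dimension. Baur and Strassen [5] and Bürgisser et al. [9] show that the determinant and several related problems are as hard as matrix multiplication. Closest to our argument, Andrews [3], building on Andrews and Forbes [4], proves the same for every nonzero polynomial in a determinantal ideal, and hence for every nonzero multiple of the determinant.

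In this paper, we prove a lower bound for the barycenter normal equations and match it with an algorithm. For $p\le q$, let $G(p,q)=G(q,p)$ be the asymptotic cost of multiplying a $p\times q$ matrix by a $q\times p$ matrix, as defined in section 2. Put

$$\Psi=\max_{1\le s\le N}s\,G(m,m_s)+G(m,M).\tag{2}$$

The first term is within a factor $1+\ln N$ of $\sum_tG(m,m_t)$ and pays for the individual measures. The second pays for coupling them. Our results are the following.

**Matching bounds for exact solvers.** If all $m_t\ge2$ and $m,M\ge16$, every exact solver needs $\Omega(\Psi)$ flops, and $(mM)^{o(1)}\Psi$ flops suffice. When $m_t=m$, the exponent 3 of SLRM can be lowered to $\omega$ and no further, and the factor $N$ cannot be amortized. The DLRM bound (1) omits the coupling step. An exact solver can attain it up to a subpolynomial factor if and only if $\omega=2$.

**A lower bound for every instance.** The solver only has to be correct for one nonzero right-hand side and a set of weights of positive measure. For any fixed instance, the weights of the strictly feasible primal-dual points near a central point form such a set. If all $m_t\ge4$ and the right-hand side is generic, the bound also holds for the primal barrier system at feasible points of any fixed instance. The weights of these systems form a set of measure zero.

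**Hardness for inexact solvers.** An $n\times n$ system with polynomially bounded integer entries and condition number reduces, at inverse-polynomial accuracy, to $O(\log n)$ constant-accuracy solves of one Newton system. This system lies on the central path of an instance with two-point measures, with $N$, $m$ and the ambient dimension all $O(n\log n)$.

Our starting point is that an exact solver can be made to output a multiple of the denominator of its answer. This is the usual separation of numerators and denominators, and together with [3] it handles one unstructured square system. We adapt the argument of [3, 4] to products of rectangular Gram determinants and to square roots. The step specific to barycenters is Lemma 4.2. It shows that the Newton determinant degenerates both to $N$ independent determinants and to one determinant in which all measures have merged, even under the feasibility constraints.

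The lower bound is expressed through the true exponents of matrix multiplication, so it exceeds the input size polynomially only if $\omega>2$. It concerns a single solve and does not bound the total time needed for the linear program.

Section 2 fixes the problem and the model. Section 3 develops the lower bound framework, and section 4 applies it and gives the matching solver. Section 5 treats inexact solvers. Proofs are in the appendix.

## 2 Background and Preliminaries

Measure $t$ has points $q^t_j$ and a positive probability vector $a^t\in\mathbb R^{m_t}$. The variables are $x=(\Pi^1,\dots,\Pi^N,w)\ge0$, where $\Pi^t=[\pi^t_{ij}]\in\mathbb R^{m\times m_t}$, subject to

$$(\Pi^t)^\top\mathbf 1=a^t,\qquad \Pi^t\mathbf 1=w,\qquad \mathbf 1^\top w=1 .$$

The cost of $\pi^t_{ij}$ is the squared distance from the $i$-th barycenter point to $q^t_j$, and $w$ has cost zero. Dropping the first equation of each $\Pi^t\mathbf 1=w$ gives an equivalent system $\bar Ax=\bar b$ of full row rank [13, Lemma 3.1]. Let $\mathcal F$ be its affine solution space.

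Set $K(d)=\bar A\operatorname{diag}(d)\bar A^\top$. Denote the weight of $\pi^t_{ij}$ by $d^t_{ij}$ and the weight of $w_i$ by $y_i$. Write $z=(\lambda,u,\zeta)$ for the multipliers of the three groups of constraints, with $u^t_1=0$. Then

$$z^\top K(d)z=\sum_{t,i,j}d^t_{ij}(\lambda^t_j+u^t_i)^2+\sum_iy_i\Big(\zeta-\sum_tu^t_i\Big)^2.\tag{3}$$

The method of [13] solves $K(d)z=f$ with two kinds of weights. Its primal-dual phase uses $d=x/s$, where $s$ is the dual slack, and its primal phase uses $d=x^2$. Both operations are entrywise.

An *algorithm* is a computation tree over $\mathbb R$. It may use arbitrary real constants and branch on signs, and it may depend on the instance. A *flop* is one operation $+,-,\times,\div$ or $\sqrt{\ }$.

Let $\langle p,q,p\rangle$ be the trilinear form $\operatorname{tr}(ZUV)$, where $Z,U,V$ have sizes $p\times p$, $p\times q$, $q\times p$. The *rank* of a trilinear form over $\mathbb C$ is the least number of products of three linear forms that sum to it. A form has *border rank* at most $R$ if it is a limit of forms of rank at most $R$. Such forms constitute an algebraic set, and linear substitutions do not increase border rank. For $p\le q$, define

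$$G(p,q)=G(q,p)=\lim_{j\to\infty}\big(\operatorname{rank}\langle p^j,q^j,p^j\rangle\big)^{1/j}.$$

We use three standard facts; see [8, Chapter 15] and [16].

**(G1)** $G$ is nondecreasing and $G(n,n)=n^\omega$. For $p\le q$, we have $pq\le G(p,q)\le\min\{p^2q,\lceil q/p\rceil p^\omega\}$. For positive integers $c$, we have $G(cp,cq)\le c^3G(p,q)$.

**(G2)** For each $\eta>0$ and all $p\le q$, a real matrix product with dimensions $p,q,p$ in any order takes $O_\eta(q^\eta G(p,q))$ flops. Uniformity in the shape follows by rounding $\log_qp$ up to a finite grid. The same bound covers inverting a positive definite matrix of order $p$ [19].

**(G3)** For $p\le q$, the direct sum of $s$ copies of $\langle p,q,p\rangle$ has border rank at least $s\,G(p,q)$.

Fact (G3) is Schönhage's argument [17]. If the border rank is $R$, then $s^j$ copies of $\langle p^j,q^j,p^j\rangle$ have rank at most $R^j\operatorname{poly}(j)$ by [7]. Recursion gives $G(p,q)^j\le\lceil(R/s)^j\operatorname{poly}(j)\rceil$. Since $R\ge s$, letting $j\to\infty$ proves the claim.

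## 3 General Framework for Lower Bounds

**From solvers to denominators.** A holomorphic function $h$ on a ball in $\mathbb C^n$ is *integral* if it is a root of a monic polynomial with coefficients in $\mathbb C[\xi]$, where $\xi=(\xi_1,\dots,\xi_n)$. Sums, products and holomorphic square roots of integral functions are integral. By Gauss's lemma, an algebraic function is integral exactly when its minimal polynomial over $\mathbb C(\xi)$ has polynomial coefficients.

For a nonzero polynomial $\Phi$, let $\rho(\Phi)$ be the least $R$ for which there are a ball and an integral function $h$ on it such that $\Phi h$ has no zeros there and

$$\nabla^3\log(\Phi h)\ \text{ has border rank at most }R\text{ at every point of the ball.}\tag{4}$$

The factor $h$ accounts for whatever else an algorithm chooses to divide by.

**Lemma 3.1.** *Let $z(\xi)$ be a vector of real rational functions with least common denominator $\Phi$. Suppose that an algorithm, whose inputs are affine functions of $\xi$, outputs $z(\xi)$ within $L$ flops for all $\xi$ in a set of positive measure. Then $\rho(\Phi)\le24L$.*

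**Degenerations.** We say that $\Phi$ *degenerates* to a nonzero polynomial $\Phi'$ if $c_\nu\,\Phi\circ\sigma_\nu\to\Phi'$ coefficientwise, for some scalars $c_\nu$ and complex affine maps $\sigma_\nu$. We use the same word for a finite chain of such limits. The next lemma lets us substitute negative, complex or unbounded weights, although the solver only sees positive ones.

**Lemma 3.2.** *If $\Phi'$ divides a power of $\Phi$, or if $\Phi$ degenerates to $\Phi'$, then $\rho(\Phi')\le\rho(\Phi)$.*

**Gram determinants.** Define $\Gamma(B)=\det(I+B^\top B)=\det(I+BB^\top)$.

**Lemma 3.3.** *Let $B_1,\dots,B_s$ be $a\times b$ matrices of independent variables, with $a,b\ge4$. Then*

$$\rho\big(\Gamma(B_1)\cdots\Gamma(B_s)\big)\ge s\,G(a,b)/343 .$$

## 4 Complexity of Solving the Normal Equations

Let $\Delta(d)=\det K(d)$, and let $\Delta_{\mathcal F}(x)=\det K(x^2)$, regarded as a polynomial on $\mathcal F$. We first check that these determinants do not cancel from the solution.

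**Lemma 4.1.** *Let $m\ge2$ and all $m_t\ge2$.*

**a)** *For every $f\ne0$, the least common denominator of $K(d)^{-1}f$ is $\Delta$.*

**b)** *For every $f$ outside a finite union of proper subspaces, $\Delta_{\mathcal F}$ divides a power of the least common denominator of $K(x^2)^{-1}f$ on $\mathcal F$.*

**Separating and merging the measures.** For matrices $B_t$ of size $n\times k_t$, write $B=[B_1\ \cdots\ B_N]$ and define

$$\Theta_\theta(B)=\det\Big(I+(1-\theta)\operatorname{diag}(B_1^\top B_1,\dots,B_N^\top B_N)+\theta\,B^\top B\Big).$$

The endpoint $\Theta_0=\prod_t\Gamma(B_t)$ describes $N$ unrelated measures. The endpoint $\Theta_1=\Gamma(B)$ describes a single measure holding all their points.

**Lemma 4.2.** *Let $0\le\theta\le1$.*

**a)** *If $m\ge2$ and all $m_t\ge2$, then $\Delta$ degenerates to $\Theta_\theta$ with $n=m-1$ and $k_t=m_t-1$.*

**b)** *If $m\ge4$ and all $m_t\ge4$, then for all marginals $a^t$, the polynomial $\Delta_{\mathcal F}$ degenerates to $\Theta_\theta$ with $n=m-3$ and $k_t=m_t-3$.*

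**A matching solver.** The upper bound uses the block eliminations of [13], with the coupling terms collected into one product. Deleting the row and column of $\zeta$ from $K(d)$ leaves

$$K_0=\mathcal K+JYJ^\top,\qquad \mathcal K=\operatorname{diag}(K_1,\dots,K_N),\qquad K_t=\begin{bmatrix}D_t&F_t^\top\\F_t&Q_t\end{bmatrix}.$$

Here $J^\top(\lambda,u)=\sum_tu^t$ and $Y=\operatorname{diag}(y_2,\dots,y_m)$. The block $K_t$ acts on $(\lambda^t,u^t)$, the matrices $D_t,Q_t$ are diagonal, and $F_t=[d^t_{ij}]_{i\ge2}$. Define

$$A_t=Q_t-F_tD_t^{-1}F_t^\top,\qquad S_t=D_t-F_t^\top Q_t^{-1}F_t,\qquad R_t=Q_t^{-1}F_t,\qquad W=Y^{-1}+\sum_tA_t^{-1}.$$

The Woodbury identity gives

$$K_0^{-1}=\mathcal K^{-1}-\mathcal K^{-1}JW^{-1}J^\top\mathcal K^{-1},\qquad A_t^{-1}=Q_t^{-1}+R_tS_t^{-1}R_t^\top.\tag{5}$$

> **Algorithm 1: Solver for $K(d)z=f$**
>
> 1. For each $t$ with $m_t\ge m$, form and invert $A_t$.
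> 2. For each $t$ with $m_t<m$, form $S_t$, $S_t^{-1}$ and $R_tS_t^{-1}$. Over these $t$, let $R$ be the concatenation of the $R_t$, let $S=\operatorname{diag}(S_t)$, and let $W_0=Y^{-1}+\sum Q_t^{-1}$.
> 3. If $M\ge m$, compute $(RS^{-1})R^\top$ as one product, then form and invert $W$.
> 4. If $M<m$, form and invert $S+R^\top W_0^{-1}R$. Use it to apply $W^{-1}=(W_0+RS^{-1}R^\top)^{-1}$ by the Woodbury identity.
> 5. Eliminate $\zeta$ and recover $z$ with two applications of (5).

**Lemma 4.3.** *For each $\eta>0$, Algorithm 1 solves $K(d)z=f$ for all $d>0$ and all $f$ in $O_\eta((mM)^\eta\Psi)$ flops. With classical matrix products, it takes $O(mM\min\{m,M\})$ flops.*

**Complexity analysis.** Combining the lemmas gives our main result.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following hold whenever $m,M\ge16$.*

**a)** *Let all $m_t\ge2$ and fix $f\ne0$. If an algorithm with input $d$ outputs $K(d)^{-1}f$ within $L$ flops on a set of positive weights of positive measure, then $L\ge c\Psi$.*

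**b)** *Let all $m_t\ge4$, fix any marginals, and fix $f$ outside the subspaces of Lemma 4.1 b). If an algorithm with input $x$ outputs $K(x^2)^{-1}f$ within $L$ flops on a set of strictly feasible points of positive measure in $\mathcal F$, then $L\ge c\Psi$.*

**c)** *For each $\eta>0$, both problems can be solved in $O_\eta((mM)^\eta\Psi)$ flops.*

Part a) allows $f=\bar b$, the right-hand side of a feasible predictor step. It also applies to weights arbitrarily close to $\mathbf 1$, where the single point $d=\mathbf 1$ admits the linear-time solver of [20].

Nor does it help to tailor the solver to the weights that occur near the central path of one instance. On strictly feasible pairs, the map $(x,s)\mapsto\log x-\log s$ has differential

$$(g,g')\mapsto g/x-g'/s,\qquad g\in\ker\bar A,\quad g'\in\operatorname{range}\bar A^\top .$$

If this vanishes, then $0=g^\top g'=\sum_eg_e^2s_e/x_e$, so $g=g'=0$. The dimensions agree, so every relatively open set of strictly feasible pairs yields an open set of weights.

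**Corollary 4.5.**

**a)** *If all $m_t=m$, solving the normal equations exactly requires $\Omega(Nm^\omega)$ flops.*

**b)** *Exact solvers with $O_\eta\big((mM)^\eta(m\sum_tm_t^2+\sum_tm_t^3)\big)$ flops exist for every $\eta>0$ if and only if $\omega=2$. The case $N=m$, $m_t=2$ already forces $\omega=2$.*

The proof of (1) in [13, Theorem 4.3 b)] counts the work of forming and inverting the matrices $S_t$. It does not count line 5 of their Algorithm 2, which solves a system with our matrix $W$ plus a rank-one term. By Corollary 4.5, no exact implementation can absorb this line into (1) unless $\omega=2$. For $m>16$, the sizes $N=m$, $m_t=2$ lie in the range $m^2>4\sum_tm_t^2$ where [13] selects DLRM.

## 5 Hardness for Inexact Solvers

Exactness matters in Theorem 4.4. For $N=1$, changing the sign of $\lambda$ turns (3) into a grounded graph Laplacian, which can be solved approximately in nearly linear time [18]. We now show by a reduction that coupling many measures remains difficult for approximate solvers.

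A *half-accurate solver* for $K$ takes $f$ and returns $\tilde z$ with $\|\tilde z-z\|_K\le\frac12\|z\|_K$, where $z=K^{-1}f$ and $\|z\|_K^2=z^\top Kz$.

**Theorem 5.1.** *Let $T\in\mathbb Z^{n\times n}$ be nonsingular and given in binary, with $|T_{ij}|<2^\ell$ and $\|T^{-1}\|_2\le\kappa$ for a given $\kappa\ge1$. Let $0<\epsilon<1$ and $\Lambda=n2^\ell\kappa/\epsilon$. In $O(n^2\ell^2)$ operations, one can construct a barycenter instance in $\mathbb R^m$ with*

$$N=3n\ell,\qquad m=N+1,\qquad m_t=2,$$

*and a point $(x,s)$ on its central path, such that $d=x/s$ has the following properties.*

**a)** *The ratio of any two weights is at most $\Lambda^{O(1)}$.*

**b)** *For every $g\in\mathbb R^n$, one can compute $T^{-1}g$ to relative Euclidean error $\epsilon$ using $O(\log\Lambda)$ calls to a half-accurate solver for $K(d)$ and $O(n^2\ell^2\log\Lambda)$ further flops.*

A half-accurate solver with cost (1), even up to logarithmic factors, would therefore solve all dense systems with $\Lambda=n^{O(1)}$ in $n^2\operatorname{polylog}n$ flops. Solving dense systems in essentially quadratic time is a long-standing open problem; see [11].

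## A Proof of lemma 3.1

We a) remove the divisions, b) show that the resulting denominator is an integral multiple of $\Phi$, and c) bound the rank of its third logarithmic derivative.

**a)** A computation tree has countably many finite paths. Hence a set $\mathcal E$ of inputs of positive measure follows one correct path and lies in one ball $\mathcal U\subset\mathbb C^n$. We may assume that this path has exactly $L$ flops. If $L=0$, then $\Phi$ is constant and $\rho(\Phi)=0$. So let $L\ge1$.

A nonzero holomorphic function on $\mathcal U$ vanishes only on a null set of real points. We can therefore shrink $\mathcal U$ and $\mathcal E$ until the function has no zeros, keeping $\mathcal E$ of positive measure. We do so for $\Phi$ and for every nonzero function constructed below.

We represent each value on the path as $p/q$ on $\mathcal E$, where $p,q$ are integral and $q\ne0$. Inputs and constants have denominator 1. The flops are simulated by

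$$\frac pq\pm\frac{p'}{q'}=\frac{pq'\pm p'q}{qq'},\qquad \frac pq\cdot\frac{p'}{q'}=\frac{pp'}{qq'},\qquad \frac pq\div\frac{p'}{q'}=\frac{pq'}{qp'},\qquad \sqrt{\frac pq}=\frac{\sqrt{pq}}q .$$

In a division, $p'$ is nonzero because the algorithm does not divide by zero on $\mathcal E$. In a square root, we return $0/1$ if $p\equiv0$. Otherwise one of the two holomorphic roots of $pq$ gives the correct value on a subset of $\mathcal E$ of positive measure, and we keep that subset.

Let $F$ be the product of the denominators of all $L$ results. Then $\log F$ is computed from affine functions by additions, subtractions and at most $3L+(L-1)+1=4L$ nonlinear gates. These gates are products, square roots and one logarithm.

**b)** Write $z_j=g_j/\Phi$, where $\Phi$ and the $g_j$ have no factor common to all of them. The $j$-th output agrees with $z_j$ on $\mathcal E$, and hence on $\mathcal U$. Thus $F$ and all $Fz_j$ are integral.

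Let $T^e+P_1T^{e-1}+\dots+P_e$ be the minimal polynomial of $h=F/\Phi$ over $\mathbb C(\xi)$. The minimal polynomial of $F=h\Phi$ has coefficients $P_i\Phi^i$. For $g_j\ne0$, that of $Fz_j=hg_j$ has coefficients $P_ig_j^i$. All these coefficients are polynomials. An irreducible factor of the denominator of $P_i$ would therefore divide $\Phi$ and every $g_j$. There is no such factor, so $h$ is integral.

**c)** Fix a point of $\mathcal U$. For each product gate $pq$, take the bilinear forms $\nabla p\otimes\nabla q$ and $\nabla q\otimes\nabla p$. For each unary gate $\phi(p)$, take $\nabla p\otimes\nabla p$. Let $\mathcal H$ be the span of these at most $8L$ forms.

Let $\mathcal T$ be the span of the trilinear forms that are an element of $\mathcal H$ in two arguments times a linear form in the remaining argument. Grouping terms by the generator of $\mathcal H$ and by the remaining argument shows that every element of $\mathcal T$ has rank at most $24L$.

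By induction, every gate has its second derivative in $\mathcal H$ and its third derivative in $\mathcal T$. Indeed, if $\odot$ denotes the sum over the three placements of the linear factor, then

$$\begin{aligned}
\nabla^2(pq)&=p\nabla^2q+q\nabla^2p+\nabla p\otimes\nabla q+\nabla q\otimes\nabla p,\\
\nabla^3(pq)&=p\nabla^3q+q\nabla^3p+\nabla^2p\odot\nabla q+\nabla^2q\odot\nabla p,\\
\nabla^2\phi(p)&=\phi'\nabla^2p+\phi''(\nabla p)^{\otimes2},\\
\nabla^3\phi(p)&=\phi'\nabla^3p+\phi''\nabla^2p\odot\nabla p+\phi'''(\nabla p)^{\otimes3}.
\end{aligned}$$

So $\nabla^3\log(\Phi h)$ has rank at most $24L$ throughout $\mathcal U$. ∎

## B Proof of lemma 3.2

Call $P=T^e+P_1T^{e-1}+\dots+P_e$ a *certificate* for $(\Phi,R)$ if it is the minimal polynomial of an integral function $h$ satisfying (4). We need the following statement, which is also used in appendix C.

**Lemma B.1.** *Let $P$ be a certificate for $(\Phi,R)$. Suppose that affine maps $\sigma_\nu$ and nonzero scalars $c_\nu,\gamma_\nu$ satisfy*

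$$c_\nu\,\Phi\circ\sigma_\nu\to\Phi'\ne0,\qquad \gamma_\nu^i\,P_i\circ\sigma_\nu\to P_i'\quad(1\le i\le e),$$

*where not all $P_i'$ are zero. Then some monic irreducible factor of $P'=T^e+\sum_iP_i'T^{e-i}$ is a certificate for $(\Phi',R)$.*

*Proof.* Let $g$ be the product of $\Phi$, $P_e$ and the discriminant of $P$. It is a nonzero polynomial. Over $\{g\ne0\}$, the roots of $P$ form an unramified covering, which is connected because $P$ is irreducible. Border rank at most $R$ is defined by polynomial equations. By analytic continuation, *every* local root of $P$ therefore satisfies (4) wherever $g\ne0$.

Shift each $\sigma_\nu$ by a constant so small that the limits are unchanged, and so that $g\circ\sigma_\nu\not\equiv0$. The degrees are bounded, so along a subsequence the normalized polynomials $g\circ\sigma_\nu$ converge to some $g'\ne0$. Choose a closed ball on which $g'\Phi'$ has no zeros. For large $\nu$, the polynomial $g\circ\sigma_\nu$ has no zeros there either.

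On the interior of this ball, the roots of $P\circ\sigma_\nu$, multiplied by $\gamma_\nu$, are holomorphic functions $h_{\nu,1},\dots,h_{\nu,e}$. Each satisfies (4) with $c_\nu\Phi\circ\sigma_\nu$ in place of $\Phi$. This is because constant factors do not affect $\nabla^3\log$, and an affine map acts on it by linear substitution.

These functions are uniformly bounded, being roots of monic polynomials with bounded coefficients. By Montel's theorem, along a subsequence they converge locally uniformly, with all derivatives, to functions $h_j'$ with $\prod_j(T-h_j')=P'$. Some $h_j'$ is nonzero. On a smaller ball it has no zeros and satisfies (4) with $\Phi'$, since the border rank condition is closed. Its minimal polynomial is the required factor. ∎

*Proof of lemma 3.2.* If $\Phi^r=\Phi'Q$, then $\log(\Phi'\cdot Qh^r)$ equals $r\log(\Phi h)$ up to a constant. This proves the first claim.

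For the second, it suffices to treat one limit. Take a certificate $P$ for $(\Phi,\rho(\Phi))$, and shift the $\sigma_\nu$ slightly so that $P_e\circ\sigma_\nu\not\equiv0$. Choose $\gamma_\nu>0$ with $\max_i\gamma_\nu^i\|P_i\circ\sigma_\nu\|=1$, using any fixed norm on coefficients. Lemma B.1 applies along a subsequence. ∎

## C Proof of lemma 3.3

We a) pass to determinants $\det(C+UV)$, b) remove the separate dependence of the unknown factor on $U,V$, c) turn that factor into a monomial in the pivots, and d) read off matrix multiplication. Step c) is a version of the degeneration to leading principal minors in [4], and step d) follows the idea of [3].

**a)** Assume $a\le b$, and put $p=\lfloor a/4\rfloor$ and $q=\lfloor b/4\rfloor$. Let $C_t,U_t,V_t$ have sizes $p\times p$, $p\times q$, $q\times p$, and set $X_t=C_t+U_tV_t$. With $\mathrm i=\sqrt{-1}$, substitute

$$B_t=\frac\tau{\sqrt2}\begin{bmatrix}C_t&U_t&\mathrm iC_t&\mathrm iU_t\\ I&V_t^\top&-\mathrm iI&-\mathrm iV_t^\top\end{bmatrix},$$

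padded with zeros to size $a\times b$. The nonzero block of $B_tB_t^\top$ is $\tau^2\begin{bmatrix}0&X_t\\X_t^\top&0\end{bmatrix}$, so $\tau^{-4p}\Gamma(B_t)\to\pm(\det X_t)^2$ as $\tau\to\infty$.

From now on, $C,U,V,X$ and all auxiliary matrices are block diagonal with $s$ blocks. Let $\Phi=\det X$, as a polynomial in $(C,U,V)$, and let $R=\rho(\Phi)$. Since $a\le7p$ and $b\le7q$, Lemma 3.2 and (G1) reduce the claim to $R\ge s\,G(p,q)$. Fix a certificate $P$ for $(\Phi,R)$.

**b)** Every polynomial in $(C,U,V)$ can be written uniquely as a polynomial in $(X,U,V)$. For constants $U_0,V_0$, consider the affine maps

$$\sigma_\nu(C,U,V)=\big(C-\nu U_0V-\nu UV_0-\nu^2U_0V_0,\ \ U+\nu U_0,\ \ V+\nu V_0\big).$$

They fix $X$ and hence $\Phi$. For $P_i\ne0$, let $n_i$ be its degree in $(U,V)$ when written in the variables $(X,U,V)$. For generic $U_0,V_0$, each $\nu^{-n_i}P_i\circ\sigma_\nu$ converges to a nonzero polynomial in $X$ alone.

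Apply Lemma B.1 with $\gamma_\nu=\nu^{-\max_in_i/i}$. The limit $P'$ involves only $X$ and $T$, and so do its factors. We may thus assume that all $P_i$ are polynomials in $X$.

**c)** For each nonzero $P_i$, expand

$$P_i\big(Q\operatorname{diag}(\delta)Q'\big)=\sum_\alpha c_{i,\alpha}(Q,Q')\,\delta^\alpha,$$

keeping only the exponents $\alpha\in\mathbb Z_{\ge0}^{sp}$ whose coefficient is a nonzero polynomial. Fix invertible $Q,Q'$ at which none of these coefficients vanishes. Choose reals $\chi_1<\dots<\chi_{sp}$ that are linearly independent over $\mathbb Q$, and put $E=\operatorname{diag}(\nu^{-\chi_j})$. The linear map

$$\sigma_\nu(C,U,V)=(QECEQ',\ QEU,\ VEQ')$$

sends $X$ to $QEXEQ'$ and multiplies $\Phi$ by a nonzero constant.

Suppose that the leading principal minors of $X$ are nonzero. Write $X=L_-\operatorname{diag}(\delta)L_+$ with $L_-$ unit lower triangular and $L_+$ unit upper triangular, so that $\delta=\delta(X)$ is the vector of pivots. Then

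$$EXE=(EL_-E^{-1})\,\big(E^2\operatorname{diag}(\delta)\big)\,(E^{-1}L_+E),$$

and both outer factors tend to $I$. Let $\alpha^{(i)}$ be the unique exponent in the expansion of $P_i$ that minimizes $\chi^\top\alpha$. It follows that

$$\nu^{2\chi^\top\alpha^{(i)}}P_i\circ\sigma_\nu\ \to\ c_{i,\alpha^{(i)}}(Q,Q')\,\delta(X)^{\alpha^{(i)}}.$$

The left side has bounded degree and converges pointwise on an open set, so it converges coefficientwise.

Let $\kappa\ge0$ minimize $\chi^\top\kappa$ among the rational vectors $\alpha^{(i)}/i$, and take $\gamma_\nu=\nu^{2\chi^\top\kappa}$. By rational independence, $P_i'\ne0$ exactly when $P_i\ne0$ and $\alpha^{(i)}=i\kappa$. Hence

$$P'=T^e+\sum_ic_i\,\delta^{i\kappa}\,T^{e-i}$$

for constants $c_i$ that are not all zero.

Near $(C,U,V)=(I,0,0)$, every root of $P'$ is a constant multiple of the holomorphic function $\delta^\kappa$. The certificate given by Lemma B.1 therefore has a nonzero multiple of $\delta^\kappa$ as a root. By the first paragraph of the proof of that lemma, this root satisfies (4) outside a hypersurface. Since $\Phi=\prod_j\delta_j$, continuity shows that

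$$\nabla^3\sum_j(1+\kappa_j)\log\delta_j$$

has border rank at most $R$ at $(I,0,0)$ itself.

**d)** Put $C=I+Z$, and let $X_{[l]}$ be the leading $l\times l$ submatrix of $X=I+Z+UV$. In the series $\log\det X_{[l]}=\operatorname{tr}\log X_{[l]}$, the part that is linear in each of $Z,U,V$ is

$$-\sum_{j,k\le l}Z_{jk}(UV)_{kj}.$$

Also $\delta_l=\det X_{[l]}/\det X_{[l-1]}$. Restricting the three arguments of the third derivative to the $Z$, $U$ and $V$ directions therefore gives

$$-\sum_{j,k}\big(1+\kappa_{\max(j,k)}\big)Z_{jk}(UV)_{kj}.$$

Every coefficient is nonzero. Rescaling the entries of $Z$ turns this form into $\sum_t\operatorname{tr}(Z_tU_tV_t)$, the direct sum of $s$ copies of $\langle p,q,p\rangle$. By (G3), $R\ge s\,G(p,q)$. ∎

## D Proof of lemma 4.1

**a)** We show that $\Delta$ is irreducible. By the Cauchy–Binet formula,

$$\Delta(d)=\sum_{\mathcal I}\det(\bar A_{\mathcal I})^2\prod_{e\in\mathcal I}d_e,$$

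where $\mathcal I$ runs over the column bases of $\bar A$. This polynomial is homogeneous. It has degree exactly one in every variable, because no column is zero. A nontrivial factorization would thus split the columns into two nonempty classes, with every basis containing the same number of columns of the first class.

Suppose that $e,e'$ lie in a minimal dependent set $\mathcal C$. Extend $\mathcal C\setminus\{e'\}$ to a basis. Replacing $e$ by $e'$ gives another basis, so $e$ and $e'$ are in the same class. For $i\ne i'$ and $j\ne j'$, the sets

$$\{\pi^t_{ij},\pi^t_{ij'},\pi^t_{i'j},\pi^t_{i'j'}\}\qquad\text{and}\qquad\{w_i,w_{i'}\}\cup\{\pi^t_{i1},\pi^t_{i'1}:1\le t\le N\}$$

are minimal dependent sets. Indeed, the kernel vectors supported on either set form a line with full support. These sets connect all columns, so there is only one class and $\Delta$ is irreducible.

The vector $\operatorname{adj}(K(d))f$ is nonzero and has degree less than $\deg\Delta$. Hence $\Delta$ does not cancel from $K(d)^{-1}f=\operatorname{adj}(K(d))f/\Delta$.

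**b)** The polynomial $\Delta_{\mathcal F}$ is positive at the feasible point $w_i=1/m$, $\pi^t_{ij}=a^t_j/m$, so it is nonzero. Let $\phi$ be one of its irreducible factors. The determinant of $K(x^2)^{-1}$ has a pole along $\phi$, so some entry does too. The vectors $f$ for which $K(x^2)^{-1}f$ has no pole along $\phi$ therefore form a proper subspace. Outside these finitely many subspaces, every $\phi$ divides the least common denominator. ∎

## E Proof of lemma 4.2

Since $\Theta_\theta\to\Theta_1$ as $\theta\to1$, we may assume $\theta<1$. The matrix

$$H=\big((1-\theta)I_N+\theta\mathbf 1\mathbf 1^\top\big)^{-1}$$

has the form $\beta I_N+y\mathbf 1\mathbf 1^\top$ for scalars $\beta,y$. Put $\mathcal B=\operatorname{diag}(B_1,\dots,B_N)$ and

$$\Sigma(B)=\begin{bmatrix}-I&\mathcal B^\top\\ \mathcal B&H\otimes I_n\end{bmatrix}.$$

Taking a Schur complement gives $\det\Sigma(B)=\pm(\det H)^n\,\Theta_\theta(B)$, which is nonzero at $B=0$. It suffices to degenerate to $\det\Sigma(B)$.

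By (3), every principal submatrix of $K(d)$ that omits $\zeta$ has the quadratic form

$$\sum_t\Big(\sum_j\alpha^t_j(\lambda^t_j)^2+2\sum_{i,j}d^t_{ij}u^t_i\lambda^t_j+\sum_i\beta^t_i(u^t_i)^2\Big)+\sum_iy_i\Big(\sum_tu^t_i\Big)^2.\tag{6}$$

Here $i,j$ run over the retained indices, while $\alpha^t_j=\sum_{i=1}^md^t_{ij}$ and $\beta^t_i=\sum_{j=1}^{m_t}d^t_{ij}$ are the full column and row sums.

**a)** Set $d^t_{11}=y_1=\tau$ for all $t$. These weights contribute $\tau\big(\zeta^2+\sum_t(\lambda^t_1)^2\big)$ to (3). Thus $\tau^{-N-1}\Delta$ tends to the determinant of (6) on the indices $i,j\ge2$.

Let $[d^t_{ij}]_{i,j\ge2}=B_t$ and $y_i=y$ for $i\ge2$. Choose the remaining weights $d^t_{1j}$ and $d^t_{i1}$ as affine functions of $B$ so that $\alpha^t_j=-1$ and $\beta^t_i=\beta$. The matrix of (6) is then $\Sigma(B)$.

**b)** Now the weights must be the squares of a complex solution of $\bar Ax=\bar b$. We use two rows and two columns of each plan to absorb the constraints, and then linearize the squares.

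Let $g\in\ker\bar A$ have entries $(w_1,w_2)=(1,-1)$ and the upper left block $\begin{bmatrix}2&-1\\-2&1\end{bmatrix}$ in every $\Pi^t$, with zeros elsewhere. The matrix $K((x+\tau g)^2)-K(x^2)$ is supported on the $3N+1$ coordinates $\lambda^t_1,\lambda^t_2,u^t_2,\zeta$. Its leading term $\tau^2K(g^2)$ is positive definite on these coordinates by (3). Hence $\tau^{-2(3N+1)}\Delta_{\mathcal F}(x+\tau g)$ tends to a nonzero constant times the determinant of (6) on the indices $i,j\ge3$, with $d=x^2$.

For $i,j\ge3$, the quantities

$$\pi^t_{ij},\qquad w_i,\qquad p^t_j=\pi^t_{1j}-\pi^t_{2j},\qquad r^t_i=\pi^t_{i1}-\pi^t_{i2}$$

can be prescribed freely, and they extend affinely to a solution of $\bar Ax=\bar b$. To see this, note that the constraints for columns $j\ge3$ and rows $i\ge3$ determine $\pi^t_{1j},\pi^t_{2j},\pi^t_{i1},\pi^t_{i2}$. Set $w_2=\pi^t_{22}=0$. The total mass, row 2, column 2 and column 1 then determine $w_1,\pi^t_{21},\pi^t_{12},\pi^t_{11}$ in turn. In these parameters,

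$$\begin{aligned}
\alpha^t_j&=\tfrac12(p^t_j)^2+\tfrac12\Big(a^t_j-\sum_{i\ge3}\pi^t_{ij}\Big)^2+\sum_{i\ge3}(\pi^t_{ij})^2,\\
\beta^t_i&=\tfrac12(r^t_i)^2+\tfrac12\Big(w_i-\sum_{j\ge3}\pi^t_{ij}\Big)^2+\sum_{j\ge3}(\pi^t_{ij})^2.
\end{aligned}$$

Let $\tilde B_t$ be $(m-2)\times(m_t-2)$ matrices of variables, indexed by $i,j\ge3$. With a new parameter $\tau\to\infty$, substitute

$$w_i=\sqrt y,\qquad \pi^t_{ij}=\tau+\frac{(\tilde B_t)_{ij}}{2\tau}.$$

Then $(\pi^t_{ij})^2=\tau^2+(\tilde B_t)_{ij}+o(1)$, where $o(1)$ is meant coefficientwise. Moreover,

$$\alpha^t_j=\tfrac12(p^t_j)^2+c(\tau)+l(\tilde B)+o(1),$$

with a fixed linear form $l$ and a scalar $c(\tau)$ such that $|c(\tau)|\to\infty$. Choose $\gamma\in\mathbb C$ with $\gamma^2/2=-1-c(\tau)$, and set $p^t_j=\gamma-l(\tilde B)/\gamma$. This is affine in $\tilde B$ and gives $\alpha^t_j=-1+o(1)$. The same construction for $r^t_i$ gives $\beta^t_i=\beta+o(1)$.

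The matrix of (6) is now $\tau^2\Omega+\Sigma(\tilde B)+o(1)$, where $\Omega$ is the matrix of the form

$$2\sum_t(\mathbf 1^\top u^t)(\mathbf 1^\top\lambda^t).$$

This real symmetric matrix has rank $2N$, and its kernel is given by $\mathbf 1^\top u^t=\mathbf 1^\top\lambda^t=0$ for all $t$. After division by $\tau^{4N}$, the determinant therefore tends to a nonzero constant times the determinant of $\Sigma(\tilde B)$ restricted to $\ker\Omega$.

Let the columns of $O$ and $O_t$ be orthonormal bases of $\mathbf 1^\perp$ in $\mathbb R^{m-2}$ and $\mathbb R^{m_t-2}$. Substitute $\tilde B_t=OB_tO_t^\top$. Because the same $O$ is used for every $t$, the restricted matrix is $\Sigma(B)$ with $n=m-3$ and $k_t=m_t-3$. ∎

## F Analysis of algorithm 1

We prove Lemma 4.3. By (3) and $u^t_1=0$, every $K_t$ is positive definite. So are all the matrices that the algorithm inverts. Correctness follows from (5) and block elimination of $\zeta$.

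We suppress factors $O_\eta((mM)^{\eta/2})$. By (G2), steps 1 and 2 cost $G(m,m_t)$ for measure $t$. After them, $K_t^{-1}$ can be applied to a vector in $O(mm_t)$ flops.

Step 3 uses one product of dimensions at most $(m,M,m)$, one inversion of order $m-1$, and $O(mM)$ further flops. Step 4 uses one product of dimensions at most $(M,m,M)$ and one inversion of order $M$. Either step costs $G(m,M)$. Step 5 costs $O(mM)$.

By (2), $G(m,m_t)\le\Psi/t$. Hence $\sum_tG(m,m_t)\le(1+\ln N)\Psi$, and the logarithm is absorbed since $N\le M$. With classical products, every step costs $O(mM\min\{m,M\})$ in total. ∎

## G Proofs of theorem 4.4 and corollary 4.5

In parts a) and b) of the theorem, Lemmas 3.1, 3.2, 4.1 and 4.2 give

$$24L\ge\max\{\rho(\Theta_0),\rho(\Theta_1)\}.$$

The sizes satisfy $n\ge m/4\ge4$, $k_t\ge m_t/4$ and $\sum_tk_t\ge M/4\ge4$. Put $c_0=1/(64\cdot343)$. Lemma 3.3 and (G1) give

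$$\rho(\Theta_1)\ge c_0\,G(m,M).$$

Now fix $s$. If $m_s\ge16$, set $B_t=0$ for $t>s$, and set all but $k_s$ columns of each remaining block to zero. Lemmas 3.2 and 3.3 give

$$\rho(\Theta_0)\ge c_0\,s\,G(m,m_s).$$

If $m_s<16$, then $s\,G(m,m_s)\le s\,m\,m_s^2\le16mM\le16\,G(m,M)$. In both cases, $24L\ge c_0\big(s\,G(m,m_s)+G(m,M)\big)/17$. Maximizing over $s$ proves a) and b). Part c) follows from Lemma 4.3, since forming $x^2$ costs $O(mM)$ flops.

For the corollary, $m_t=m$ gives $\Psi\ge N\,G(m,m)=Nm^\omega$, which proves a). If $N=m$ and $m_t=2$, then $\Psi\ge m^\omega$, while the bound in b) is $O_\eta(m^{2+2\eta})$. This forces $\omega=2$. Conversely, if $\omega=2$, then $G(p,q)\le2pq$ by (G1). Hence $\Psi=O(mM)$, and Algorithm 1 attains the bound. ∎

## H Proof of theorem 5.1

We a) pass to a system with entries 0 and 1, b) construct the central point, and c) recover the solution. Step a) uses binary expansion, a standard device that also appears in [14]. Unmarked norms are Euclidean.

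**a)** Introduce unknowns $p_{jl},r_{jl},r'_{jl}$ for $1\le j\le n$ and $0\le l<\ell$, with equations

$$p_{jl}+r_{jl}=0,\qquad p_{jl}+r'_{jl}=0,\qquad p_{j,l+1}+r_{jl}+r'_{jl}=0,$$

the last one only for $l<\ell-1$. They force $p_{jl}=2^lp_{j0}=-r_{jl}=-r'_{jl}$. Write $p_0=(p_{j0})_j$. Add the $n$ equations $Tp_0=g$, expanding $|T_{ij}|$ in binary and using $p_{jl}$ for positive entries and $r_{jl}$ for negative ones.

The result is a square system $Bv=g'$ of order $N=3n\ell$, with entries of $B$ in $\{0,1\}$. Its solution $v$ contains $T^{-1}g$ as the subvector $p_0$, and $\|v\|\le2^\ell\|T^{-1}g\|$.

To bound $B^{-1}$, consider any vector whose image under $B$ has entries in $[-1,1]$. Its coordinates satisfy $|p_{j,l+1}-2p_{jl}|\le3$. So each of $p_{jl},-r_{jl},-r'_{jl}$ is within $3\cdot2^l$ of $2^lp_{j0}$. It follows that $\|Tp_0\|_\infty\le3n2^\ell$, and thus $\|p_0\|_\infty\le3\kappa n^{3/2}2^\ell$. Every coordinate is then at most $3\kappa n^{3/2}4^\ell$ in absolute value. Therefore

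$$\|B^{-1}\|_2\le\kappa':=N^24^\ell\kappa .$$

**b)** Index the columns of $B$ by $2,\dots,m$, and let $\mathcal S_t\subseteq\{2,\dots,m\}$ be the support of row $t$. The barycenter points are the unit vectors $e_1,\dots,e_m$. Measure $t$ has the two points

$$q^t_1=\tfrac12\mathbf 1_{\mathcal S_t},\qquad q^t_2=\tfrac12(\mathbf 1-\mathbf 1_{\mathcal S_t}).$$

Call the entry $\pi^t_{ij}$ *matched* if $(q^t_j)_i=\frac12$. Each row of each plan has one matched and one unmatched entry. The cost $\|e_i-q^t_j\|^2$ equals $\|q^t_j\|^2$ on matched entries and $\|q^t_j\|^2+1$ on unmatched ones.

Let $\delta=\epsilon/(2^{\ell+2}\kappa'm^2)$. Define $x$ by $w_i=1/m$, with $(1-\delta)/m$ on matched entries and $\delta/m$ on unmatched ones. Let $a^t$ be the column sums of $\Pi^t$. Set

$$\mu=\frac{\delta(1-\delta)}{m(1-2\delta)},\qquad u=0,\qquad \zeta=-\mu m,\qquad \lambda^t_j=\|q^t_j\|^2-\frac{\mu m}{1-\delta}.$$

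The dual slacks are $\mu m$ on $w$, $\mu m/(1-\delta)$ on matched entries, and $1+\mu m/(1-\delta)=\mu m/\delta$ on unmatched entries. Thus $x_es_e=\mu$ for all $e$, and $(x,s)$ is on the central path.

Multiplying $d$ by a scalar does not affect half-accurate solving. We may therefore take the weights to be $1$ on $w$, $(1-\delta)^2$ on matched entries, and $\delta^2$ on unmatched entries. This proves part a) of the theorem. The construction takes $O(Nm)$ operations.

**c)** Let $f$ have entries $(g'_t,-g'_t)$ in the two column-sum constraints of measure $t$, and zeros elsewhere. Put $K=K(d)$, $z=K^{-1}f$ and $\xi=\operatorname{diag}(d)\bar A^\top z$. Then $\xi$ minimizes $\sum_e\xi_e^2/d_e$ subject to $\bar A\xi=f$, and the minimum is $\|z\|_K^2$.

One competitor has $w$-part $\bar v=(-\mathbf 1^\top v,\,v)$, the value $\bar v_i$ on the matched entry of row $i$ of each plan, and zero on unmatched entries. Hence

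$$\|z\|_K^2\le(1+4N)\|\bar v\|^2\le4m^2\|v\|^2.$$

Let $\hat v$ consist of the coordinates $w_2,\dots,w_m$ of $\xi$. The constraints give

$$g'_t-(B\hat v)_t=\sum_{i\notin\mathcal S_t}\xi^t_{i1}-\sum_{i\in\mathcal S_t}\xi^t_{i2},$$

which is a signed sum of the $m$ unmatched entries of plan $t$. All unmatched entries together have norm at most $\delta\|z\|_K$. By the Cauchy–Schwarz inequality,

$$\|\hat v-v\|\le\kappa'\sqrt m\,\delta\,\|z\|_K\le\epsilon\,2^{-\ell-1}\|v\|.$$

Finally, start from $\tilde z=0$ and repeatedly add the solver's answer for the residual $f-K\tilde z$. Each round takes $O(mM)$ further flops and at least halves $\|\tilde z-z\|_K$. After $\lceil\log_2(2^{\ell+2}m/\epsilon)\rceil=O(\log\Lambda)$ rounds, this error is at most $\epsilon2^{-\ell-1}\|v\|$.

Read $\tilde v$ from $\operatorname{diag}(d)\bar A^\top\tilde z$ in the same way as $\hat v$ from $\xi$. The weights on $w$ are 1, so $\|\tilde v-\hat v\|\le\|\tilde z-z\|_K$. Therefore

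$$\|\tilde v-v\|\le\epsilon\,2^{-\ell}\|v\|\le\epsilon\,\|T^{-1}g\|,$$

and the subvector $p_0$ of $\tilde v$ is the required approximation. ∎
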